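\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{definitions}[theorem]{Definitions}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fmt}[3]{\langle{#1}\times{#2}\times{#3}\rangle}
\newcommand{\Sch}[4]{\langle{#1}\times{#2}\times{#3}:{#4}\rangle}
\newcommand{\Rk}[3]{\mathrm{R}\Fmt{#1}{#2}{#3}}
\newcommand{\RkP}[2]{\mathrm{R}\langle{#1}\times{#2}\rangle}
\newcommand{\T}{^{\intercal}}

\title{The tensor rank of $n\times n$ by $n\times p$ matrix multiplication\\
over an infinite field is $(2+o(1))\,np$\\ for quasi-polynomial $p$}
\author{Claude}
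\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present exact non-commutative algorithms that multiply an $n\times n$ matrix by an $n\times p$ matrix, over any infinite field, with $(2+o(1))\,np$ multiplications as soon as $p\geq 2^{(\log n)^{4.33}}$ and $n\to\infty$.
The constant~$2$ is optimal.
These algorithms use $O(np\log^{4}n)$ arithmetic operations in all.
Furthermore, when the left matrix has $O(n)$ nonzero entries in any prescribed connected pattern, a polynomial number of columns is enough to come within any fixed factor $1+\varepsilon$ of the optimal number of multiplications.
\end{abstract}

\section{Introduction}\label{sec:intro}
Applying a generic $n\times n$ matrix to one vector takes $n^{2}$ multiplications.
Since Strassen~\cite{Strassen}, it is known that the price per vector drops when several vectors are treated together.
For~$n=5$, this price is~$25$ for one vector, at most~$20$ for two~\cite{HK}, and at most~$58/3$ for three.
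The last bound is due to Sedoglavic and Smirnov~\cite{SS}, who obtain their $5\times5$ algorithm with $98=40+58$ multiplications by juxtaposing the last two schemes.
This paper asks how many vectors are needed before the price comes close to its floor.
Let us first fix the terminology.

\begin{definitions}\label{def:main}
Let~$\F$ be a field.
We write $\Sch{l}{m}{p}{r}$ for a bilinear scheme with~$r$ products that multiplies an $l\times m$ matrix~$A$ by an $m\times p$ matrix~$B$.
The integer~$r$ is the \emph{rank} of the scheme and~$p$ is its \emph{width}.
The least possible~$r$ is the \emph{tensor rank} $\Rk{l}{m}{p}$.

A \emph{pattern} is a set $P\subseteq\{1,\dots,l\}\times\{1,\dots,m\}$.
It is \emph{connected} if the bipartite graph with $l+m$ vertices and edge set~$P$ is connected.
In the associated \emph{partial} product, $A$ vanishes outside~$P$ and~$B$ is a full $m\times p$ matrix.
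Its tensor rank is written $\RkP{P}{p}$.

Logarithms are in base~$2$, and $\kappa=\log 20<4.33$.
\end{definitions}

A substitution argument shows that every column costs at least $l+m-1$ multiplications (see Lemma~\ref{lem:lower}, and~\cite{Yang} for finer lower bounds when one dimension is~$2$).
This floor is not approached at width $p=n$, since $\Rk{n}{n}{n}\geq 3n^{2}-o(n^{2})$ over~$\mathbb{C}$~\cite{Landsberg}.

Upper bounds for a large square matrix~$A$ are usually stated as exponents.
Lotti and Romani~\cite{LR} showed that the price per column at width~$n^{k}$ is at most $n^{1+\eta_{k}+o(1)}$, where $\eta_{k}\to0$ as $k\to\infty$.
Following the bound $\omega\leq9/4$ of~\cite{OpenAI}, the value $\eta_{k}=1/(4k)$ was obtained in characteristic zero~\cite{AvdBZ,Uznanski}.
These statements hold for each fixed~$k$ and leave a power of~$n$ between the two bounds.
Nearly optimal algorithms are known for \emph{thin} products, in which one dimension is much smaller than the two others~\cite{BD,Coppersmith,Thin}.
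Here two dimensions are small and one is large.

We show that the floor is reached, leading constant included, at quasi-polynomial width.

\begin{theorem}\label{thm:total}
Let $n=\max(l,m)\geq2$, let $g\geq10$ be an integer, and let~$\F$ have at least~$g$ elements.
If $\log p\geq 61\,g\,(\log n)^{\kappa}$, then
\begin{equation}\label{eq:total}
(l+m-1)\,p\;\leq\;\Rk{l}{m}{p}\;\leq\;\Bigl(l+m+\frac{10\,n}{g}\Bigr)p.
\end{equation}
The upper bound is achieved by a scheme that can be evaluated by a straight-line program with $O\bigl(np\,(\log^{4}n+g)\bigr)$ operations in~$\F$, where the implied constant is absolute.
\end{theorem}

Thus, over an infinite field, $\Rk{n}{n}{p}=(2+o(1))\,np$ whenever~$n$ and $\log p/(\log n)^{\kappa}$ both tend to infinity.
We know of no published bound of the form~$O(np)$, with any constant, at quasi-polynomial width.

The border rank bound of~\cite{SS} rests on a partial product, in the sense of Sch\"onhage~\cite{Schonhage}, whose right factor is full.
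For such products with a bounded number of entries per row on average, polynomial width suffices.

\begin{theorem}\label{thm:partial}
Let~$P$ be a connected $l\times m$ pattern with~$E$ entries, let $g\geq2$ be an integer, and let~$\F$ have at least~$g$ elements.
If $p\geq(8E)^{g-1}$, then
\begin{equation}
(l+m-1)\,p\;\leq\;\RkP{P}{p}\;\leq\;\Bigl(l+m+\frac{5E}{g}\Bigr)p.
\end{equation}
\end{theorem}

The pattern may be an expander of large girth, which has no $2\times2$ block to which Strassen's scheme could be applied.
The recent speed-ups of sparse by dense products~\cite{AV,ANV} address a different range, with polynomially many entries per row; they save additions as well.

Both theorems come from one construction, Proposition~\ref{prop:widen}.
It takes any scheme whose rank is within a constant factor of the floor and brings that factor close to~$1$, at the expense of raising the size to a constant power.
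This can be used to cancel the loss caused by a Kronecker square, and the two steps can be alternated.
The construction works by creating a great many \emph{serendipitous equalities}, that is, summands with a common factor.
This notion comes from Smith~\cite{Smith} and is put forward in~\cite{SS}; see~\cite{KMW} for its use in recursive algorithms.

\section{Trilinear encoding of wide products}\label{sec:encoding}
We describe schemes by trilinear forms.
Let~$\Phi$ be a trilinear form on $\mathcal{A}\times\F^{M}\times\F^{L}$, where~$\mathcal{A}$ is a finite-dimensional vector space.
A scheme of rank~$t$ for~$\Phi$ is an identity
\begin{equation}\label{eq:scheme}
\Phi(A,u,v)=\sum_{e=1}^{t}a_{e}(A)\,b_{e}(u)\,c_{e}(v)
\end{equation}
with linear forms $a_{e},b_{e},c_{e}$.
Zero summands are allowed and are counted in~$t$.
We write
\begin{equation}
\Phi^{[d]}=\sum_{k=1}^{d}\Phi(A,u_{k},v_{k})
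\end{equation}
for the sum of~$d$ copies of~$\Phi$ that share their first argument.

The product $\Fmt{l}{m}{p}$ corresponds to $\Phi=\operatorname{Trace}(A\cdot B\cdot C)$, with $u=B$, $v=C$, $M=mp$ and $L=lp$.
In this case, $\Phi^{[d]}$ is the product $\Fmt{l}{m}{pd}$.
The same holds for partial products, where~$\mathcal{A}$ is the space of matrices supported on~$P$.

To count additions as well, we use the following measure.

\begin{definition}\label{def:load}
A \emph{network} is an acyclic directed graph with edge weights in~$\F$, with some marked sources and some marked sinks, all distinct.
It represents the matrix whose entry for a sink and a source is the sum, over the paths joining them, of the product of the weights.
Its \emph{size} is its number of edges.

The scheme~\eqref{eq:scheme} has \emph{load} at most~$\lambda$ if the two maps
\[
\beta:u\mapsto\bigl(b_{e}(u)\bigr)_{e}
\qquad\text{and}\qquad
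\gamma:v\mapsto\bigl(c_{e}(v)\bigr)_{e}
\]
are represented by networks of total size at most~$\lambda$.
\end{definition}

Sizes add under composition.
Reversing the edges of a network transposes its matrix and keeps its size.
The bilinear map encoded by~\eqref{eq:scheme} is evaluated by applying~$\beta$, multiplying coordinate~$e$ by~$a_{e}(A)$, and applying~$\gamma\T$.
Once the values~$a_{e}(A)$ are known, this takes at most $t+2\lambda$ operations.

\subsection{Composite schemes}
We need three standard ways of deriving one scheme from another.

\begin{lemma}\label{lem:composite}
\leavevmode
\begin{enumerate}
\item A scheme $\Sch{\nu}{\nu}{p}{t}$ of load at most~$\lambda$ gives a scheme $\Sch{\nu^{2}}{\nu^{2}}{p^{2}}{t^{2}}$ of load at most $(\nu p+t)\lambda$.
\item If $l,m\leq n\leq\nu$ and $q=\lfloor\nu/n\rfloor$, the same scheme gives a scheme $\Sch{l}{m}{qp}{t}$ of load at most~$\lambda$.
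\item If $p\geq g\,p_{0}$, a total or partial product of width~$p$ can be computed by at most $(1+1/g)\,p/p_{0}$ products of width~$p_{0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For~(1), take the Kronecker square.
The map $\beta\otimes\beta$ equals $(\beta\otimes\mathrm{Id}_{t})(\mathrm{Id}_{\nu p}\otimes\beta)$, so it needs $\nu p+t$ copies of the network of~$\beta$.
The same holds for~$\gamma$.

For~(2), substitute for the $\nu\times\nu$ matrix a block diagonal matrix made of~$q$ copies of~$A$ and padded with zeros.
Then set the unused coordinates of~$u$ and~$v$ to zero.

For~(3), cut~$B$ into $\lceil p/p_{0}\rceil\leq p/p_{0}+1$ slabs, padding the last one.
\end{proof}

None of these operations lowers the ratio of the rank to the size of~$B$, and the first one squares it.
The next section supplies an operation that lowers it.

\section{New algorithms for total products}\label{sec:total}

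\subsection{How to merge $g$ products into one}
Fix distinct elements $\alpha_{1},\dots,\alpha_{g}$ of~$\F$.
For indeterminates $a_{s},b_{s},c_{s}$ with $1\leq s\leq g$, put
\begin{equation}\label{eq:aux}
\begin{aligned}
h_{s}&=\sum_{r\neq s}a_{r},&
f_{s}&=\sum_{r\neq s}(\alpha_{s}-\alpha_{r})\,a_{r},\\
\widehat{b}_{s}&=\sum_{r\neq s}\frac{b_{r}}{\alpha_{s}-\alpha_{r}},\qquad&
\widehat{c}_{s}&=\sum_{r\neq s}\frac{c_{r}}{\alpha_{s}-\alpha_{r}}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:identity}
The following identity holds:
\begin{equation}\label{eq:identity}
\sum_{s=1}^{g}a_{s}b_{s}c_{s}
=\Bigl(\sum_{s}a_{s}\Bigr)\Bigl(\sum_{s}b_{s}\Bigr)\Bigl(\sum_{s}c_{s}\Bigr)
-\sum_{s=1}^{g}\bigl(h_{s}\,b_{s}\,c_{s}+f_{s}\,b_{s}\,\widehat{c}_{s}+f_{s}\,\widehat{b}_{s}\,c_{s}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $X=\sum_{s}a_{s}$.
Then $f_{s}=\alpha_{s}X-\sum_{r}\alpha_{r}a_{r}$, so that $f_{s}-f_{r}=(\alpha_{s}-\alpha_{r})X$.
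Expand the triple product as $\sum_{s,r}Xb_{s}c_{r}$.
The terms with $r=s$ add up to $\sum_{s}(a_{s}+h_{s})b_{s}c_{s}$.
The other terms add up to
\[
\sum_{s\neq r}\Bigl(\frac{f_{s}}{\alpha_{s}-\alpha_{r}}+\frac{f_{r}}{\alpha_{r}-\alpha_{s}}\Bigr)b_{s}c_{r}
=\sum_{s}f_{s}\,b_{s}\,\widehat{c}_{s}+\sum_{r}f_{r}\,\widehat{b}_{r}\,c_{r}.
\qedhere
\]
\end{proof}

Taken alone, identity~\eqref{eq:identity} replaces~$g$ products by~$3g+1$.
It is useful because \emph{neither~$h_{s}$ nor~$f_{s}$ involves~$a_{s}$}.
If it is applied many times, with~$a_{s}$ varying and the other~$a_{r}$ fixed, then the corrections of index~$s$ have common first factors.

\begin{remark}
For $g=2$, identity~\eqref{eq:identity} is the one behind Pan's aggregation of two products~\cite{Pan}; see~\cite{SB} for other aggregations of many products.
The treatment of the terms $r\neq s$ uses the classical fact that the commutator of $\operatorname{diag}(\alpha_{s})$ with the matrix of off-diagonal entries $1/(\alpha_{s}-\alpha_{r})$ is a matrix of rank one minus the identity (see e.g.~\cite{KKS}).
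The indexing used below, in which each copy is named after the $g-1$ partners of its summands, is adapted from the coded caching scheme of Maddah-Ali and Niesen~\cite{MN}.
\end{remark}

\subsection{Widening a scheme}

\begin{proposition}\label{prop:widen}
Let~$\Phi$ be a trilinear form on $\mathcal{A}\times\F^{M}\times\F^{L}$ with a scheme of rank~$t$ and load at most~$\lambda$.
Let $g\geq2$, suppose that~$\F$ has at least~$g$ elements, and put
\[
\tau=t+\min(L,M),\qquad d=g\,\tau^{g-1}.
\]
Then~$\Phi^{[d]}$ has a scheme of rank
\begin{equation}\label{eq:widenrank}
d\,\Bigl(L+M+\frac{\tau}{g}\Bigr)
\end{equation}
and of load at most
\begin{equation}\label{eq:widenload}
d\,\bigl(4\lambda+(2g+2)\,\tau+L+M\bigr).
\end{equation}
Its first factors can be computed from those of the given scheme with $O\bigl(d(\tau+g)\bigr)$ operations.
\end{proposition}

\begin{proof}
By symmetry we may assume that $M\leq L$.

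\emph{Step 1: adding idle summands.}
In the notation of Definition~\ref{def:load},
\[
\sum_{e=1}^{t}b_{e}(u)\,c_{e}(v)=\sum_{i=1}^{M}u_{i}\,(\beta\T\gamma v)_{i}.
\]
For $1\leq i\leq M$, append a summand with
\[
a_{t+i}=0,\qquad b_{t+i}(u)=u_{i},\qquad c_{t+i}(v)=-(\beta\T\gamma v)_{i}.
\]
This gives a scheme of rank~$\tau$ for the same form~$\Phi$, and it satisfies
\begin{equation}\label{eq:balanced}
\sum_{e=1}^{\tau}b_{e}(u)\,c_{e}(v)=0.
\end{equation}
The new networks use two copies of the network of~$\beta$, one of them reversed, one copy of the network of~$\gamma$, and $M+t$ edges that copy values to new sinks.
So the load is at most $\lambda^{+}=2\lambda+\tau$.
From now on, $\beta$ and~$\gamma$ denote the maps of this longer scheme.

\emph{Step 2: indexing the copies.}
The grid $G=\{1,\dots,\tau\}^{g}$ has $g\tau^{g-1}=d$ axis-parallel lines.
We use these lines as the indices~$k$ of the~$d$ copies of~$\Phi$.
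For $x\in G$ and $1\leq s\leq g$, let $k(x,s)$ be the line through~$x$ in direction~$s$.
The map $(x,s)\mapsto(k(x,s),x_{s})$ is a bijection onto the set of pairs $(k,e)$, where~$k$ is a line and $1\leq e\leq\tau$.
Hence
\begin{equation}\label{eq:grid}
\Phi^{[d]}=\sum_{x\in G}\;\sum_{s=1}^{g}a_{x_{s}}(A)\;b_{x_{s}}(u_{k(x,s)})\;c_{x_{s}}(v_{k(x,s)}).
\end{equation}

\emph{Step 3: aggregating at each point.}
Apply Lemma~\ref{lem:identity} to each inner sum of~\eqref{eq:grid}.
Let
\[
\Pi_{x}=\Bigl(\sum_{s}a_{x_{s}}(A)\Bigr)\Bigl(\sum_{s}b_{x_{s}}(u_{k(x,s)})\Bigr)\Bigl(\sum_{s}c_{x_{s}}(v_{k(x,s)})\Bigr)
\]
be the triple product at the point~$x$.
The forms~$h_{s}$ and~$f_{s}$ at~$x$ depend only on~$s$ and on the coordinates~$x_{r}$ with $r\neq s$, that is, only on the line $k=k(x,s)$.
We denote them by~$H_{k}(A)$ and~$F_{k}(A)$.
We denote the forms~$\widehat{b}_{s}$ and~$\widehat{c}_{s}$ at~$x$ by~$y_{k,e}$ and~$z_{k,e}$, where $e=x_{s}$.
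Thus~$y_{k,e}$ is a linear form in the $u$~variables and~$z_{k,e}$ is a linear form in the $v$~variables.
Summing the corrections line by line gives
\begin{equation}\label{eq:lines}
\begin{split}
\Phi^{[d]}=\sum_{x\in G}\Pi_{x}
&-\sum_{k}H_{k}(A)\sum_{e=1}^{\tau}b_{e}(u_{k})\,c_{e}(v_{k})\\
&-\sum_{k}F_{k}(A)\sum_{e=1}^{\tau}\bigl(b_{e}(u_{k})\,z_{k,e}+y_{k,e}\,c_{e}(v_{k})\bigr).
\end{split}
\end{equation}

\emph{Step 4: using the serendipitous equalities.}
The terms containing~$H_{k}$ vanish by~\eqref{eq:balanced}.
The~$2\tau$ terms containing~$F_{k}$ share that factor, so they can be regrouped according to the coordinates of~$u_{k}$ and~$v_{k}$.
With $y_{k}=(y_{k,e})_{e}$ and $z_{k}=(z_{k,e})_{e}$, we obtain
\begin{equation}\label{eq:final}
\Phi^{[d]}=\sum_{x\in G}\Pi_{x}
-\sum_{k}\sum_{i=1}^{M}F_{k}(A)\,(u_{k})_{i}\,(\beta\T z_{k})_{i}
-\sum_{k}\sum_{j=1}^{L}F_{k}(A)\,(\gamma\T y_{k})_{j}\,(v_{k})_{j}.
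\end{equation}
This scheme has $\tau^{g}+d(M+L)$ summands.
Since $\tau^{g}=d\tau/g$, this is the rank~\eqref{eq:widenrank}.

\emph{Step 5: counting linear operations.}
We put the signs of~\eqref{eq:final} into the first factors.
A network for the second factors consists of:
\begin{itemize}
\item for each line~$k$, a network applying~$\beta$ to~$u_{k}$, and~$M$ edges copying~$u_{k}$ to sinks;
\item for each point~$x$, the~$g$ edges forming the second factor of~$\Pi_{x}$, and the $g(g-1)$ edges forming the~$g$ values~$y_{k(x,s),x_{s}}$;
\item for each line~$k$, a network applying~$\gamma\T$ to~$y_{k}$.
\end{itemize}
Its size is at most $d(\lambda^{+}+M)+g^{2}\tau^{g}=d(\lambda^{+}+M+g\tau)$.
In the same way, the third factors have a network of size at most $d(\lambda^{+}+L+g\tau)$.
The sum of these two bounds is~\eqref{eq:widenload}.
Finally, there are at most $\tau^{g}+d$ distinct first factors, and each is a linear combination of at most~$g$ of the forms~$a_{e}$.
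They cost $O(g\tau^{g}+gd)=O(d(\tau+g))$ operations.
\end{proof}

\subsection{Schemes with three multiplications per entry}
We now alternate Kronecker squares with Proposition~\ref{prop:widen}.
The square takes the ratio~$3$ to~$9$, and widening with $g=10$ takes it back to $2+(9+1)/10=3$.

\begin{proposition}\label{prop:tower}
Let~$\F$ have at least~$10$ elements and let $n_{j}=2^{2^{j}}$.
For every $j\geq0$ there is a width~$p_{j}$ such that, with $N_{j}=n_{j}p_{j}$,
\begin{enumerate}
\item there is a scheme $\Sch{n_{j}}{n_{j}}{p_{j}}{3N_{j}}$ of load at most $(19\cdot16^{j}-15)\,N_{j}$;
\item $\log N_{j}\leq3\cdot20^{j}-2$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $j=0$, take $p_{0}=1$, so that $N_{0}=2$.
The classical scheme, completed by two zero summands, has rank~$6$ and load at most~$8$.

Assume the statement for~$j$, and write $N=N_{j}$ and $\mu=19\cdot16^{j}-15$.
Lemma~\ref{lem:composite}(1) gives a scheme $\Sch{n_{j+1}}{n_{j+1}}{p_{j}^{2}}{9N^{2}}$ of load at most $4\mu N^{2}$.
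Apply Proposition~\ref{prop:widen} to it with
\[
g=10,\qquad L=M=N^{2},\qquad\tau=10N^{2},\qquad d=10\,\tau^{9}.
\]
Put $p_{j+1}=p_{j}^{2}d$, so that $N_{j+1}=N^{2}d=(10N^{2})^{10}$.
The new scheme has rank $d(2N^{2}+N^{2})=3N_{j+1}$.
Its load is at most
\[
d\,(16\mu+220+2)\,N^{2}=(19\cdot16^{j+1}-18)\,N_{j+1}.
\]
Since $10\log10<34$, we also have
\[
\log N_{j+1}\leq20\,(3\cdot20^{j}-2)+34\leq3\cdot20^{j+1}-2.
\qedhere
\]
\end{proof}

\subsection{Upper bound on the tensor rank of $\Fmt{l}{m}{p}$}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
The lower bound is Lemma~\ref{lem:lower} below, applied to the full pattern.

For the upper bound, let~$j$ be the least integer with $n_{j}\geq n$.
Then $2^{j}\leq2\log n$, and therefore
\[
20^{j}\leq20\,(\log n)^{\kappa}\qquad\text{and}\qquad16^{j}\leq16\log^{4}n.
\]
Put $p'=\lfloor n_{j}/n\rfloor\,p_{j}$, so that $np'\leq N_{j}\leq2np'$.
Proposition~\ref{prop:tower} and Lemma~\ref{lem:composite}(2) give a scheme $\Sch{l}{m}{p'}{3N_{j}}$ of load at most
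\[
\lambda=608\,np'\log^{4}n.
\]
Apply Proposition~\ref{prop:widen} once more, now with the given~$g$.
Here $L=lp'$, $M=mp'$, and $\tau=3N_{j}+\min(l,m)\,p'$ satisfies both $\tau\leq7np'$ and $\tau\leq4N_{j}$.
We obtain a scheme of width $p_{0}=p'd=p'g\tau^{g-1}$ and of rank at most $(l+m+7n/g)\,p_{0}$.

Since $p'\leq\tau$ and $g^{2}\leq2^{g}$, we have $gp_{0}\leq(2\tau)^{g}\leq(8N_{j})^{g}$.
Thus
\[
\log(gp_{0})\leq g\,(3\cdot20^{j}+1)\leq61\,g\,(\log n)^{\kappa}\leq\log p.
\]
So Lemma~\ref{lem:composite}(3) applies.
As $l+m\leq2n$ and $g\geq10$, it gives
\[
\Rk{l}{m}{p}\leq\Bigl(1+\frac{1}{g}\Bigr)\Bigl(l+m+\frac{7n}{g}\Bigr)p\leq\Bigl(l+m+\frac{10n}{g}\Bigr)p.
\]

It remains to count all the operations for one slab of width~$p_{0}$.
By~\eqref{eq:widenload}, the load is $O(np_{0}(\log^{4}n+g))$.
The first factors of the scheme of width~$p'$ span the dual of~$\F^{l\times m}$, so $lm\leq\tau$.
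Evaluating them naively therefore takes $O(\tau^{2})=O(d)$ operations.
The first factors of the widened scheme take another $O(d(\tau+g))=O(gnp_{0})$ operations.
Summing over the at most $2p/p_{0}$ slabs completes the proof.
\end{proof}

\paragraph{Consequences of this bound.}
Landsberg and Ottaviani~\cite{LO} proved that, over~$\mathbb{C}$, the border rank of $\Fmt{n}{n}{p}$ is at least $(2n-1)\,p$.
For the $5\times5$ product, the approximate scheme of~\cite{SS} is about~$9\%$ shorter than the exact one.
In the range considered here, the relative advantage of approximate schemes tends to zero.

\begin{corollary}\label{cor:asymptotic}
Let~$\F$ be infinite, and let~$n$ and $\log p/(\log n)^{\kappa}$ tend to infinity.
Then
\[
\Rk{n}{n}{p}=(2+o(1))\,np,
\]
and $(2+o(1))\,np$ multiplications can be achieved with $O(np\log^{4}n)$ operations in all.
Over~$\mathbb{C}$, the border rank is also $(2+o(1))\,np$.
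\end{corollary}

\begin{proof}
In Theorem~\ref{thm:total}, take for~$g$ the integer part of the smaller of $\log^{4}n$ and $\log p/(61(\log n)^{\kappa})$.
This integer tends to infinity.
The border rank lies between $(2n-1)\,p$ and the tensor rank.
\end{proof}

The size of the field matters only for the constant.

\begin{corollary}\label{cor:anyfield}
Over every field, if $n\geq2$ and $\log p\geq610\,(\log n)^{\kappa}$, then $\Rk{n}{n}{p}\leq48\,np$, and the product can be computed with $O(np\log^{4}n)$ operations.
\end{corollary}

\begin{proof}
If~$\F$ has at least~$10$ elements, Theorem~\ref{thm:total} with $g=10$ gives rank at most~$3np$.
Otherwise, use the theorem over the extension of degree~$4$ of~$\F$ and compute in a basis of that extension.
Each product costs at most~$16$ products over~$\F$, and each linear operation costs~$O(1)$ linear operations over~$\F$.
\end{proof}

In particular, every linear map on~$\F^{n}$ can be applied to quasi-polynomially many vectors with $O(n\log^{4}n)$ operations per vector.

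\section{New algorithms for partial products}\label{sec:partial}
The partial product with pattern~$P$ and width~$p$ has the trilinear form
\begin{equation}
\Phi_{P}^{[p]}=\sum_{(i,j)\in P}\;\sum_{k=1}^{p}A_{ij}\,B_{jk}\,C_{ki}.
\end{equation}

\subsection{Lower bound from a spanning tree}
The following lemma is an application of the standard substitution method (see~\cite{BCS}).

\begin{lemma}\label{lem:lower}
Over any field, every connected $l\times m$ pattern~$P$ satisfies $\RkP{P}{p}\geq(l+m-1)\,p$.
\end{lemma}

\begin{proof}
Setting entries of~$A$ to zero does not increase the rank, and~$P$ contains a spanning tree with $l+m-1$ edges.
So it is enough to show that a forest with~$E$ edges requires~$Ep$ products.
We use induction on~$E$, the case $E=0$ being trivial.

A nonempty forest has a leaf.
By symmetry, suppose that it is a row~$i$, whose only entry is~$(i,j)$.
The variables $C_{1i},\dots,C_{pi}$ then occur only in $A_{ij}\sum_{k}B_{jk}C_{ki}$.
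This expression is nonzero for every nonzero assignment of these~$p$ variables.
Hence, in any scheme, there are~$p$ third factors whose restrictions to these variables are linearly independent.
Substitute for $C_{1i},\dots,C_{pi}$ the linear forms in the other entries of~$C$ that make these~$p$ factors vanish, and then set $A_{ij}=0$.
What remains is a scheme with~$p$ fewer products for the forest without the edge~$(i,j)$.
\end{proof}

\subsection{Upper bound at polynomial width}

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
The lower bound is Lemma~\ref{lem:lower}.
Since~$P$ is connected, we have $l,m\leq E$.
Apply Proposition~\ref{prop:widen} to the classical scheme of width one, for which $t=E$, $L=l$, $M=m$ and $\tau\leq2E$.
We obtain a scheme of width $d\leq g(2E)^{g-1}$ and of rank at most $(l+m+2E/g)\,d$.

As $g^{2}\leq4^{g-1}$, we have $gd\leq(8E)^{g-1}\leq p$.
Lemma~\ref{lem:composite}(3) then gives
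\[
\RkP{P}{p}\leq\Bigl(1+\frac{1}{g}\Bigr)\Bigl(l+m+\frac{2E}{g}\Bigr)p\leq\Bigl(l+m+\frac{5E}{g}\Bigr)p.
\qedhere
\]
\end{proof}

For example, consider a connected $n\times n$ pattern with~$\Delta n$ entries, and let $0<\varepsilon\leq1$.
The classical scheme uses~$\Delta n$ multiplications per column.
Over an infinite field, the choice $g=\lceil5\Delta/\varepsilon\rceil$ lowers this to $(2+\varepsilon)\,n$ at width $(8\Delta n)^{g-1}$.
For fixed~$\Delta$ and~$\varepsilon$, this width is polynomial in~$n$.

\section{Perspectives}
We have determined the tensor rank of $\Fmt{n}{n}{p}$ over infinite fields, up to a factor $1+o(1)$, from quasi-polynomial width onwards.
The widths involved are far beyond practical sizes.
Our schemes improve neither the known bounds for $\Fmt{5}{5}{5}$ nor the known exponents at width~$n^{k}$ for fixed~$k$.

The main remaining question is whether polynomial width is enough for full matrices.
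Proposition~\ref{prop:widen} shows that the constant is not the obstacle.
Suppose that $\Rk{n}{n}{n^{k}}=O(n^{k+1})$ for a single integer~$k$, over an infinite field.
One widening with $g=O(1/\varepsilon)$ then gives $(2+\varepsilon)\,n$ multiplications per column at width $n^{O(1/\varepsilon)}$.

We have not tried to optimize~$\kappa$.
Its value reflects the fact that each round of Proposition~\ref{prop:tower} doubles $\log n_{j}$ and multiplies $\log N_{j}$ by about~$20$.
This growth occurs because the copies in Proposition~\ref{prop:widen} are indexed by tuples of summands.
A widening whose number of copies is polynomial in the dimension of~$\mathcal{A}$, rather than in the rank, would bring the width down to $n^{O(\log\log n)}$.

\end{document}
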